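# A Time-Uniform Comparison Result for Particle Filters Under Strong Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Schön and Ljung described a family of particle filters indexed by a doubly stochastic matrix. The identity matrix gives the bootstrap filter, and the constant matrix gives a version that is convenient to analyze. We ask whether an analysis of the convenient version already covers the whole family. Under strong mixing, meaning two-sided ratio bounds on the transition density and the likelihood, it does. For every matrix, any event concerning the unlabelled particles at a given time has probability at most $C$ times its probability for the constant matrix. Here $C$ depends only on the mixing constant, and not on time or the number of particles. The same inequality bounds the law of the weighted particles under stratified or residual resampling by their law under multinomial resampling. Every single-time upper bound on moments or tails therefore transfers, for bounded and unbounded functions alike. In general the inequality cannot be reversed, and it fails for a Gaussian random walk.**

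***Index Terms*—Change of measure, nonlinear estimation, particle filter, permanent, resampling.**

## I. INTRODUCTION

In nonlinear filtering, a hidden state $x_t$ and a measurement $y_t$ obey a model such as

$$x_{t+1}=f(x_t)+v_t,\qquad y_t=h(x_t)+e_t, \tag{1}$$

and the task is to compute $E(\phi(x_t)|y_{1:t})$ recursively. A particle filter [2] replaces the conditional distribution by a cloud of $N$ random points, which are repeatedly propagated, weighted and resampled.

These operations can be randomized in many ways, and the version that is analyzed is often not the version that is run. Hu, Schön and Ljung [1] make this point for the prediction step. With $K$ the transition kernel, they draw the $i$th new particle from

$$\sum_{j=1}^N\alpha^i_jK(dx_t|x^j_{t-1}), \tag{2}$$

where $\alpha$ is a doubly stochastic matrix. The identity gives the filter of [2]. The constant matrix $\alpha^i_j=1/N$ makes the new particles conditionally i.i.d., as in [3]. The main result of [1] is an $L^4$ bound for unbounded $\phi$ and general $\alpha$, for a filter with an additional test on the weights. A similar gap between theory and practice separates multinomial resampling from stratified and residual resampling.

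Such gaps are usually closed one theorem at a time. We ask whether they can be closed for all upper bounds at once: *can an event be much more likely for some $\alpha$ than for the constant matrix?*

Existing comparisons of sampling schemes concern conditional variances, consistency and asymptotic variances [4]–[6], or continuous-time limits [7]. For conditionally i.i.d. sampling much more is known, including time-uniform error bounds [8], [9], large deviations [10], and forgetting of the whole cloud in $O(\log N)$ steps [11].

The closest results come from outside filtering. Once the labels are removed, a sample from (2) is a permutation mixture. Han and Niles-Weed [12] bound the $\chi^2$ divergence between such a mixture and its i.i.d. counterpart independently of $N$; see [13], [14] for refinements. Applied step by step, their bounds give $P(A)\le (C^t\bar P(A))^{1/2}$, where $\bar P$ refers to the constant matrix. This loses a square root and deteriorates with time.

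The contribution of this paper is the inequality

$$P(A)\le C\,\bar P(A) \tag{3}$$

under strong mixing, for all $N$, all $t$ and all events $A$ concerning the unlabelled particles at time $t$. We know of no earlier result of this form. Two mechanisms are involved.

1) The density of an unlabelled cloud is a permanent. A bound on permanents due to McCullagh [15] (see also [16]) leads to (3) for a single step, and hence to a constant $C^t$.

2) To remove the dependence on $t$, we fix the final cloud and change measure to the most likely history leading to it. If that cloud is close to the exact distribution, the required changes are summable over time. Second-order errors then cost one constant for the entire past. The change of measure follows Laplace's method [17], applied to a rate function of the kind found in [10].

Sections II and III introduce the model and the algorithms. Section IV shows by two examples what cannot be expected. The main result is stated in Section V and proved in Section VI, and Section VII concludes.

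## II. PROBLEM FORMULATION

The observations are fixed throughout. All probabilities and expectations below refer to the randomness of the algorithm.

### A. Dynamic Systems

The state is a Markov chain on a Borel set $\mathsf X\subset\mathbb R^{n_x}$, with initial distribution $\pi_0$ and transition density $K(z|x)$. The likelihood at time $t$ is $\rho_t(x)=\rho(y_t|x)$. We write

$$(\nu,u)=\int u\,d\nu,\qquad Ku(x)=\int K(z|x)u(z)\,dz,\qquad \|u\|=\sup|u|,$$

and $\mathcal H(\mu|\lambda)$ for relative entropy.

### B. Conceptual Solution

Starting from $\pi_{0|0}=\pi_0$, the exact filter satisfies

$$(\pi_{t|t-1},u)=(\pi_{t-1|t-1},Ku),\qquad (\pi_{t|t},u)=\frac{(\pi_{t|t-1},\rho_tu)}{(\pi_{t|t-1},\rho_t)}. \tag{4}$$

A particle filter produces random approximations of these measures. Our problem is to compare the laws of the approximations produced by different filters.

## III. PARTICLE FILTERS

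### A. The Extended Algorithm

The following is Algorithm 2 of [1], with the resampling rule left open. The test on the weights in Algorithm 3 of [1] is not used.

---

**Algorithm 1: Extended particle filter**

1) Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$ and set $t=1$.
2) Draw $\tilde x^1_t,\dots,\tilde x^N_t$ independently, with $\tilde x^i_t$ distributed as in (2).
3) Compute $\tilde w^i_t=\rho_t(\tilde x^i_t)/\sum_j\rho_t(\tilde x^j_t)$.
4) Choose random indices $a_1,\dots,a_N$ and set $x^i_t=\tilde x^{a_i}_t$.
5) Increase $t$ by one and go to step 2.

---

Both $\alpha$ and the rule in step 4 may depend on $N$, on $t$ and on the history of the algorithm. Resampling is *multinomial* if the indices are i.i.d. with distribution $\tilde w_t$. Put

$$\tilde\pi^N_{t|t-1}=\frac1N\sum_i\delta_{\tilde x^i_t},\qquad \tilde\pi^N_{t|t}=\sum_i\tilde w^i_t\delta_{\tilde x^i_t},\qquad \pi^N_{t|t}=\frac1N\sum_i\delta_{x^i_t}.$$

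The first of these measures determines the second.

### B. Two Settings

Each setting has an output $S_t$ and a reference filter. Probability and expectation for the reference filter are denoted by $\bar P$ and $\bar E$.

*Setting A:* Resampling is multinomial and $\alpha$ is arbitrary. The reference filter has $\alpha^i_j=1/N$. The output is $S_t=(\tilde\pi^N_{t|t-1},\pi^N_{t|t})$.

*Setting B:* The matrix $\alpha$ is the identity and the resampling rule varies. The reference filter uses multinomial resampling. The output is $S_t=\tilde\pi^N_{t|t-1}$.

The resampled cloud has to be left out in Setting B. With equal weights, stratified resampling retains every particle, whereas multinomial resampling does so with probability $N!/N^N$.

## IV. TWO ILLUSTRATIONS

Both examples compare the identity with the constant matrix at $t=1$.

*Example 4.1 (The direction matters):* Let $g$ be bounded above and away from zero, with $Kg$ not $\pi_0$-a.s. constant. For the identity, $E\prod_ig(\tilde x^i_1)=(\pi_0,Kg)^N$. For the constant matrix the expectation is $\bar E(N^{-1}\sum_jKg(x_0^j))^N$. By the theorems of Sanov and Varadhan, its exponential rate is

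$$\sup_\mu\{\log(\mu,Kg)-\mathcal H(\mu|\pi_0)\}>\log(\pi_0,Kg).$$

The inequality is strict because a small perturbation of $\pi_0$ can increase the first term to first order at a second-order cost in entropy. Hence the reverse of (3) fails by a factor exponential in $N$.

*Example 4.2 (Some assumption is needed):* Let $\pi_0=\mathcal N(0,1)$ and $K(\cdot|x)=\mathcal N(x,1)$. For the identity, the predicted particles have density $\prod_i\eta(z_i)$ with $\eta=\mathcal N(0,2)$. For the constant matrix the density is

$$N^{-N}\sum_{a\in\{1,\dots,N\}^N}\bar E\prod_iK(z_i|x_0^{a_i}).$$

Each of the $N!$ injective maps $a$ contributes $\prod_i\eta(z_i)$ to the sum. A group of $b\ge2$ particles with a common parent is Gaussian, and its precision matrix has diagonal entries $b/(b+1)>1/2$. Thus all other terms are negligible at $z_i=L^i$ as $L\to\infty$. Both densities are continuous and symmetric, so the best constant in (3) is $N^N/N!$.

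## V. MAIN RESULT

The first condition concerns the resampling rule and is needed only in Setting B.

**H0:** Given the history, the indices in step 4 satisfy

$$E\prod_{i=1}^Nu_{a_i}\le\Big(\sum_{j=1}^N\tilde w^j_tu_j\Big)^N\quad\text{for all }u_1,\dots,u_N\ge0. \tag{5}$$

The other two are the usual strong mixing conditions, with a constant $\kappa<\infty$.

**H1:** $0<K(z|x)\le\kappa K(z|x')<\infty$ for all $z,x,x'\in\mathsf X$.

**H2:** $0<\rho_t(x)\le\kappa\rho_t(x')<\infty$ for all $t$ and all $x,x'\in\mathsf X$.

*Example 5.1:* Suppose that the indices are independent and $\sum_iP(a_i=j)=N\tilde w^j_t$. Then (5) is the inequality of arithmetic and geometric means applied to the numbers $Eu_{a_i}$. This covers residual resampling, and stratified resampling with the particles in any order, sorted or not. Systematic resampling is not covered in general. Expanding (5) around $u=1$ shows that H0 forces a conditional variance no larger than the multinomial one, and systematic resampling can violate this [4].

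*Example 5.2:* Let (1) be scalar, with $f$ and $h$ bounded and with Laplace or Student noises. Then H1 and H2 hold with one $\kappa$ for all observation sequences. Here the function $\phi(x)=x$ is unbounded.

**Theorem 5.1:** Assume H1 and H2, and in Setting B also H0. There is a constant $C$, depending only on $\kappa$, such that in either setting

$$E\,F(S_{t_1},\dots,S_{t_k})\le C^k\,\bar E\,F(S_{t_1},\dots,S_{t_k}) \tag{6}$$

for all $N,k\ge1$, all times $1\le t_1<\dots<t_k$ and all measurable $F\ge0$. In particular, $P(S_t\in A)\le C\bar P(S_t\in A)$ for all $N$, $t$ and measurable $A$.

**Corollary 5.1:** Under the same assumptions, let $(\pi_{t|t},|\phi|)<\infty$ and $\mathcal E=|(\tilde\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)|$. Then, for all $p,\delta>0$,

$$E\,\mathcal E^p\le C\,\bar E\,\mathcal E^p,\qquad P(\mathcal E>\delta)\le C\,\bar P(\mathcal E>\delta), \tag{7}$$

with $C$ independent of $N$, $t$, $\phi$, $p$ and $\delta$.

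Since $F$ is arbitrary, (7) also holds when $\mathcal E$ is a Wasserstein distance, a quantile error, or the error of a density estimate computed from $\tilde\pi^N_{t|t}$. There is no additive remainder, so (7) is informative even for exponentially small probabilities.

## VI. PROOF

Constants $C,c>0$ and $\beta\in(0,1)$ depend only on $\kappa$ and may change from line to line.

### A. A Common Form

We divide the algorithm into *stages* $n=0,1,\dots$. Stage $n$ produces points $\xi^1_n,\dots,\xi^N_n$ with empirical measure $\nu_n$. The history up to that stage, including labels, is $\mathcal F_n$. Stage 0 is the initialization. To stage $n\ge1$ we attach

$$Q_nu=G_{n-1}M_nu,\qquad \Phi_n(\nu)=\frac{\nu Q_n}{(\nu,G_{n-1})},$$

as follows.

- In Setting A, stage $2t-1$ is the prediction at time $t$, with $G=1$ and $M=K$. Stage $2t$ is the resampling, with $G=\rho_t$ and $M$ the identity.
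- In Setting B, stage $t$ is the resampling at time $t-1$ followed by the prediction, with $G=\rho_{t-1}$ and $M=K$. For $t=1$ there is no resampling and $G=1$.

We call stage $n\ge1$ a *move* if $M_n=K$ and a *selection* otherwise. A selection $n$ is always followed by a move with $G_n=1$.

Let $\Phi_0$ be the constant map with value $\eta_0=\pi_0$, and let $\eta_n=\Phi_n(\eta_{n-1})$. At a move, $\Phi_n(\nu)$ has a density, and

$$\Phi_n(\nu)(z)\le\kappa\,\Phi_n(\nu')(z)\quad\text{for all }\nu,\nu',z. \tag{8}$$

In the reference filter the points $\xi^i_n$ are conditionally i.i.d. from $\Phi_n(\nu_{n-1})$. Its clouds therefore form a Markov chain, whose kernels we denote by $T_n$.

We may also *restart* at stage $k$. This means conditioning on $\mathcal F_k$ and renumbering stage $k+1$ as stage 0, with $\eta_0=\Phi_{k+1}(\nu_k)$. The arguments use only the structure above and Lemma 6.2, so they apply to restarted filters with the same constants.

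### B. Auxiliary Lemmas

The first lemma is a consequence of McCullagh's approximation [15], [16]. We give a direct proof of the form we need, by an induction on a capacity in the spirit of [18].

**Lemma 6.1:** For each $\theta\ge1$ there is $C_\theta$ such that every positive $n\times n$ matrix with $A_{ij}A_{kl}\le\theta A_{il}A_{kj}$ for all indices satisfies

$$\frac{\operatorname{per}A}{n!}\le C_\theta\prod_{j=1}^n\Big(\frac1n\sum_{i=1}^nA_{ij}\Big). \tag{9}$$

*Proof:* Define

$$\operatorname{cap}A=\inf_{u,v>0}\frac{(n^{-2}\sum_{k,l}u_kA_{kl}v_l)^n}{\prod_ku_k\prod_lv_l}.$$

Taking $u=1$ and $v_l$ the reciprocal of the $l$th column mean shows that $\operatorname{cap}A$ is at most the product in (9). Let $c_n$ be the supremum of $\operatorname{per}A/(n!\operatorname{cap}A)$ over admissible matrices. It suffices to bound $c_n$.

Both this ratio and admissibility are invariant under scaling of rows and columns. By Sinkhorn's theorem [19], we may therefore consider only matrices $b$ whose row and column means all equal one. Jensen's inequality gives $\operatorname{cap}b=1$, and so $c_n\le n^n/n!$. Averaging the hypothesis over $k,l$ gives $1/\theta\le b_{ij}\le\theta$. Let $b^{ij}$ be $b$ with row $i$ and column $j$ deleted. Expanding the permanent along each row and averaging gives

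$$\frac{\operatorname{per}b}{n!}\le c_{n-1}\sum_{i,j}\frac{b_{ij}}{n^2}\operatorname{cap}b^{ij}. \tag{10}$$

Put $e_{kl}=b_{kl}-1$, $D=e/n$ and $\langle x,y\rangle=n^{-1}\sum_kx_ky_k$. On vectors of mean zero, $D$ and $D^T$ have norm at most $1-1/\theta$ in the maximum norm. Hence $\Gamma(x,y)=(x+Dy,\,y+D^Tx)$ has an inverse of norm at most $\theta$ on pairs of such vectors.

For given $i,j$, let $\zeta=(e_{\cdot j},e_{i\cdot})$ and $(x,y)=\Gamma^{-1}\zeta$. The entries of $x$ and $y$ are bounded by $\theta^2$. For $n\ge2\theta^2$ take $u=1+x/n$ and $v=1+y/n$. With error constants depending only on $\theta$,

$$\sum_{k\ne i,\,l\ne j}u_kb_{kl}v_l=(n-1)^2+\langle x,Dy\rangle-x_i-y_j-(Dy)_i-(D^Tx)_j+e_{ij}+O(n^{-1})$$

and

$$-\sum_{k\ne i}\log u_k=\frac{x_i+\frac12\langle x,x\rangle}{n}+O(n^{-2}).$$

The analogous expansion holds for $v$. Since $(Dy)_i+(D^Tx)_j=\langle\zeta,(x,y)\rangle$, we obtain

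$$\log\operatorname{cap}b^{ij}\le\frac{d_{ij}}n+O(n^{-2}),\qquad d_{ij}=e_{ij}-\tfrac12\langle\zeta,\Gamma^{-1}\zeta\rangle=O(1).$$

Write the singular value decomposition as $e_{kl}=\sum_rs_r\varphi_r(k)\psi_r(l)$. The singular vectors have mean zero and are orthonormal for $\langle\cdot,\cdot\rangle$, and $0<s_r<1$. Then

$$\langle\zeta,\Gamma^{-1}\zeta\rangle=\sum_r\frac{s_r^2}{1-s_r^2}\big[\varphi_r(i)^2+\psi_r(j)^2-2s_r\varphi_r(i)\psi_r(j)\big].$$

Under the probability weights $b_{ij}/n^2$, the two squares have mean one and $\varphi_r(i)\psi_r(j)$ has mean $s_r$. So this expression has mean $2\sum_rs_r^2$, while $e_{ij}$ has mean $\sum_rs_r^2$. Thus $d_{ij}$ has mean zero, and (10) yields $c_n\le c_{n-1}(1+O(n^{-2}))$. The sequence $c_n$ is bounded. ∎

**Lemma 6.2:** There is $C_0=C_0(\kappa)\ge1$ such that, at every stage and for every history,

$$E\Big[\prod_ig(\xi^i_n)\Big|\mathcal F_{n-1}\Big]\le(\Phi_n(\nu_{n-1}),g)^N\quad\text{for all }g\ge0, \tag{11}$$

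$$P(\nu_n\in\cdot\,|\mathcal F_{n-1})\le C_0\,T_n(\nu_{n-1},\cdot). \tag{12}$$

*Proof:* The initialization and the selections coincide with those of the reference filter. At a move, parents $a_1,\dots,a_N$ are chosen among the points $\xi^j_{n-1}$ and propagated independently by $K$. The parents satisfy (5) with weights $w_j\propto G_{n-1}(\xi^j_{n-1})$. For step 2 this follows from double stochasticity as in Example 5.1, and for resampling in Setting B it is H0. Taking $u_j=Kg(\xi^j_{n-1})$ proves (11).

Let $\lambda(z)=\sum_jw_jK(z|\xi^j_{n-1})$, and permute the new points uniformly at random. Given the parents, their density with respect to $\lambda^{\otimes N}$ at $(z_1,\dots,z_N)$ is $\operatorname{per}A/N!$, where $A_{il}=K(z_i|\xi^{a_l}_{n-1})/\lambda(z_i)$. Lemma 6.1 with $\theta=\kappa^2$ bounds this density by $C_0\prod_lu_{a_l}$, where

$$u_j=\frac1N\sum_i\frac{K(z_i|\xi^j_{n-1})}{\lambda(z_i)}.$$

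Since $\sum_jw_ju_j=1$, averaging over the parents and using (5) proves (12). ∎

The next lemma is the standard stability and telescoping argument [8], [9], adapted to a change of measure whose total mass may be less than one.

Fix functions $g_0,\dots,g_m$ with $1/C\le g_n\le C$. Define

$$\tilde\Phi_n(\nu)=\frac{g_n\Phi_n(\nu)}{(\Phi_n(\nu),g_n)},\qquad \mu_n=\tilde\Phi_n(\mu_{n-1}),\qquad \tilde Q_nu=\frac{Q_n(g_nu)}{(\mu_{n-1},Q_ng_n)}.$$

With $\tilde Q_{i,n}=\tilde Q_{i+1}\cdots\tilde Q_n$, we have $\mu_i\tilde Q_{i,n}=\mu_n$. Put $\lambda_n=\tilde\Phi_n(\nu_{n-1})$, so that $\lambda_0=\mu_0$, and put $\Delta_n(u)=(\nu_n-\mu_n,u)$. Finally, let

$$W=\prod_{n=0}^m\frac{\prod_ig_n(\xi^i_n)}{(\Phi_n(\nu_{n-1}),g_n)^N},\qquad \|X\|_*=\inf\big\{a>0:E[We^{NX^2/a^2}]\le2\big\}. \tag{13}$$

By (11), each factor of $W$ has conditional mean at most one. In the reference filter the mean is exactly one. By convexity, $\|\cdot\|_*$ is a seminorm, and it is monotone in $|X|$.

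**Lemma 6.3:** Let $0\le i\le n\le m$ and let $u$ be bounded.

i) We have $1/C\le\tilde Q_{i,n}1\le C$ and $\operatorname{osc}(\tilde Q_{i,n}u/\tilde Q_{i,n}1)\le C\beta^{n-i}\|u\|$. If $(\mu_n,u)=0$, then $\|\tilde Q_{i,n}u\|\le C\beta^{n-i}\|u\|$.

ii) Let $u$ be $\mathcal F_{n-1}$-measurable, and suppose that $\log(\lambda_n,e^{\tau(u-(\lambda_n,u))})\le v^2\tau^2/2$ for all real $\tau$, with $v$ deterministic. Then $\|(\nu_n-\lambda_n,u)\|_*\le2v$.

iii) For deterministic $u$, we have $\|\Delta_n(u)\|_*\le C\|u\|$.

*Proof:* i) At most one selection precedes the first occurrence of $K$ in $\tilde Q_{i,n}$. By H1 and H2, any two values of $\tilde Q_{i,n}1$ therefore have ratio at most $C$. Its $\mu_i$-mean is one, which proves the first claim.

The operator $u\mapsto\tilde Q_{i,n}u/\tilde Q_{i,n}1$ is the product, over $i<j\le n$, of the Markov kernels

$$\tilde Q_j(x,dz)\,\tilde Q_{j,n}1(z)/\tilde Q_{j-1,n}1(x).$$

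At a move, any two rows of this kernel are within a factor $\kappa^2$, so it contracts oscillations by $1-\kappa^{-2}$. At least every second stage is a move, which gives the second claim. If $(\mu_n,u)=0$, the function $\tilde Q_{i,n}u/\tilde Q_{i,n}1$ has a weighted mean equal to zero, and the third claim follows.

ii) Apply (11) to $g_ne^{\tau u}$ at stage $n$, and to $g_j$ at each other stage $j$. With $X=(\nu_n-\lambda_n,u)$, this gives $E[We^{\tau NX}]\le e^{Nv^2\tau^2/2}$. Set $\tau=Z/(v\sqrt{2N})$ and integrate over a standard normal $Z$. The result is $E[We^{NX^2/(4v^2)}]\le\sqrt2$.

iii) Let $b_i=(\lambda_i,\tilde Q_{i,n}u)/(\lambda_i,\tilde Q_{i,n}1)$ and $u_i=\tilde Q_{i,n}(u-b_i)$. Telescoping gives

$$\Delta_n(u)=\sum_{i=0}^n\frac{(\nu_i-\lambda_i,u_i)}{(\nu_i,\tilde Q_{i,n}1)}.$$

The function $u_i$ is $\mathcal F_{i-1}$-measurable, and $\|u_i\|\le C\beta^{n-i}\|u\|$ by i). By Hoeffding's lemma, ii) applies with this bound as $v$. Summing over $i$ proves the claim. ∎

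For the next two lemmas let $m\ge2$, let stage $m+1$ be a move, and fix $z\in\mathsf X^N$ with empirical measure $\nu^z$. Define

$$L_z(\nu)=\prod_{i=1}^N\frac{\Phi_{m+1}(\nu)(z_i)}{\eta_{m+1}(z_i)}.$$

In the reference filter, the points at stage $m+1$ have density $\bar EL_z(\nu_m)$ with respect to $\eta_{m+1}^{\otimes N}$. At a move $n$, we measure the distance of a cloud from $\eta_n$ by

$$d_n(\nu)^2=\int\Big(\nu-\eta_n,\frac{K(\cdot|x)}{\eta_n(\cdot)}\Big)^2\eta_{n-1}(dx). \tag{14}$$

The most likely history leading to $z$ solves the following problem over probability measures:

$$J_z=\sup_{\mu_0,\dots,\mu_m}\Big\{\frac1N\log L_z(\mu_m)-\sum_{n=0}^m\mathcal H\big(\mu_n|\Phi_n(\mu_{n-1})\big)\Big\}. \tag{15}$$

**Lemma 6.4:** The supremum in (15) is attained. For a maximizer, let $\mathcal H_n$ be the $n$th entropy in (15) and let $\bar G_n=G_n/(\mu_n,G_n)$.

i) We have $\mu_n=g_n\Phi_n(\mu_{n-1})$, where

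$$\log g_n=p_n+\mathcal H_n,\qquad p_n=\bar G_n(q_n-1),\qquad(\mu_n,p_n)=0, \tag{16}$$

$$q_n=M_{n+1}g_{n+1}\quad(n<m),\qquad q_m(x)=\frac1N\sum_i\frac{K(z_i|x)}{\Phi_{m+1}(\mu_m)(z_i)}.$$

Moreover, $\|p_n\|\le C$, and both $g_n$ and $q_n$ lie between $1/C$ and $C$.

ii) Let $n_*\in\{m-1,m\}$ be the last move not later than $m$. If $d_{m+1}(\nu^z)\le\epsilon\le1$, then

$$\sum_{n<n_*}\|p_n\|+(\mu_{n_*},|p_{n_*}|)\le C\sqrt\epsilon. \tag{17}$$

*Proof: Existence.* The choice $\mu_n=\eta_n$ gives $J_z\ge0$. Since $L_z\le\kappa^N$, we may restrict to paths with total entropy at most $\log\kappa$. The inequality

$$\mu(A)\le\frac{\mathcal H(\mu|\lambda)+\log2}{\log(1/\lambda(A))}$$

shows, by induction on $n$, that the measures $\mu_n$ in these paths are uniformly absolutely continuous with respect to $\eta_n$. By the Dunford–Pettis theorem, a maximizing sequence has a subsequence along which every coordinate converges setwise. Under setwise convergence, $\Phi_n$ and $L_z$ are continuous, and $\mathcal H$ is jointly lower semicontinuous by its variational formula. The limit is thus a maximizer.

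*Part i).* We use backward induction on $n$, with the convention $\mu_{m+1}=\nu^z$. Suppose that $g_{n+1}$ has been found, or that $n=m$. Then $q_n$ is defined and $(\mu_n,\bar G_nq_n)=1$, so $(\mu_n,p_n)=0$.

If $n+1$ is a move, H1 gives $1/\kappa\le q_n\le\kappa$, and so $\|p_n\|\le\kappa^2$. If $n+1$ is a selection, then $n+2$ is a move, and $q_n=g_{n+1}$ lies between $e^{-2\kappa^2}$ and $e^{2\kappa^2}$. In both cases $\|p_n\|\le C$.

Let $\lambda=\Phi_n(\mu_{n-1})$ and $B=\{d\mu_n/d\lambda>0\}$. Put $p=p_n$ if $n+1$ is a move, and $p=\bar G_n(q_n1_B-1)$ otherwise. In both cases $(\mu_n,p)=0$. Let $\omega=e^p\lambda/(\lambda,e^p)$, and replace $\mu_n$ by $(1-\tau)\mu_n+\tau\omega$, leaving the other coordinates fixed.

Two terms of (15) change. By convexity, $-\mathcal H_n$ increases by at least $\tau[\mathcal H(\mu_n|\lambda)-\mathcal H(\omega|\lambda)]$. The other term is $-\mathcal H_{n+1}$, or $N^{-1}\log L_z$ if $n=m$. It increases by

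$$\int\log(1-\tau+\tau\chi)\,d\mu_{n+1}-\log\big(1-\tau+\tau(\omega,\bar G_n)\big),$$

where $\chi$ is the density, with respect to $\mu_nQ_{n+1}$, of the absolutely continuous part of $\omega Q_{n+1}$. At a move, $\chi$ is the pointwise ratio of the two Lebesgue densities. By monotone convergence, the right derivative at $\tau=0$ is

$$(\mu_{n+1},\chi)-(\omega,\bar G_n)=(\omega,p).$$

Maximality therefore gives

$$0\ge(\omega,p)-\mathcal H(\omega|\lambda)+\mathcal H(\mu_n|\lambda)=\mathcal H(\mu_n|\omega).$$

Hence $\mu_n=\omega$ and $\lambda(B)=1$, and we may take $g_n=e^{p_n}/(\lambda,e^{p_n})$. Integrating $\log g_n$ against $\mu_n$ gives (16).

*Part ii).* By i), (8) and H2, we have $\mu_m\le C\eta_m$. Put $k(x)=(\nu^z,K(\cdot|x)/\eta_{m+1})$. Since $J_z\ge0$, Jensen's inequality gives

$$\sum_{n=0}^m\mathcal H_n\le\frac1N\log L_z(\mu_m)\le\log(\mu_m,\bar G_mk)\le C(\eta_m,|k-1|)\le C\epsilon.$$

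Let $\sigma_n=(\Phi_n(\mu_{n-1}),|g_n-1|)$. Pinsker's inequality yields $\sum_n\sigma_n^2\le C\epsilon$. By (16),

$$(\mu_n,|p_n|)\le2(\mu_n,|\log g_n|)\le C\sigma_n,$$

which bounds the last term in (17).

Now let $n<n_*$. If $n+1$ is a move, then $\|q_n-1\|\le\kappa\sigma_{n+1}$ by H1, so $\|p_n\|\le C\sigma_{n+1}$. Otherwise $\|p_n\|\le C\|p_{n+1}\|\le C\sigma_{n+2}$. Consequently,

$$\sum_{n<n_*}\|p_n\|^2\le C\epsilon. \tag{18}$$

It remains to pass from squares to first powers. Apply Lemma 6.3 with the functions $g_n$ just constructed; its measures $\mu_n$ are those of the maximizer. By (16), $p_{n-1}=\tilde Q_n(1-1/g_n)$. Since $1/g_n=e^{-p_n}/(\mu_n,e^{-p_n})$ and $(\mu_n,p_n)=0$, we can write

$$1-1/g_n=p_n+r_n,\qquad(\mu_n,r_n)=0,\qquad\|r_n\|\le C\|p_n\|^2.$$

With $j=n_*-1$, iteration gives

$$p_n=\tilde Q_{n,j}p_j+\sum_{i=n+1}^j\tilde Q_{n,i}r_i,\qquad n\le j.$$

By Lemma 6.3 i), $\sum_{n\le j}\|p_n\|\le C\|p_j\|+C\sum_{i\le j}\|p_i\|^2$. By (18), this is at most $C\sqrt\epsilon$. ∎

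**Lemma 6.5:** There is $\epsilon=\epsilon(\kappa)>0$ such that $d_{m+1}(\nu^z)\le\epsilon$ implies

$$EL_z(\nu_m)\le2e^{NJ_z}\le C\,\bar EL_z(\nu_m). \tag{19}$$

*Proof:* Use the functions $g_n$ of Lemma 6.4 in (13). For $n<m$,

$$(\Phi_{n+1}(\nu_n),g_{n+1})=1+\frac{\Delta_n(p_n)}{(\nu_n,\bar G_n)}.$$

Together with (16), this gives the identity

$$L_z(\nu_m)=e^{NJ_z}\,W\exp\Big(N\sum_{n=0}^mR_n\Big), \tag{20}$$

where

$$R_n=\log\Big(1+\frac{\Delta_n(p_n)}{(\nu_n,\bar G_n)}\Big)-\Delta_n(p_n),\qquad n<m,$$

$$R_m=\frac1N\sum_{i=1}^N\log\Big(1+\frac{\Delta_m(u_i)}{(\nu_m,\bar G_m)}\Big)-\Delta_m(p_m).$$

Here $u_i=\bar G_m[K(z_i|\cdot)/\Phi_{m+1}(\mu_m)(z_i)-1]$. These functions are bounded by $\kappa^2$, and their average is $p_m$. Every argument of a logarithm above lies between $1/C$ and $C$.

*Lower bound.* For the reference filter, $W$ is a probability density. Taylor's formula gives

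$$|R_n|\le C|\Delta_n(p_n)\Delta_n(\bar G_n)|+C\Delta_n(p_n)^2,\qquad n<m.$$

The same holds for $n=m$ with the last square replaced by the average of the $\Delta_m(u_i)^2$. Since $N\bar E[WX^2]\le\|X\|_*^2$, Lemma 6.3 iii) and (17) give

$$N\sum_{n=0}^m\bar E[W|R_n|]\le C+C\sum_{n=0}^m\|p_n\|\le C.$$

Jensen's inequality in (20) proves the second inequality in (19).

*Upper bound.* From $\log(1+a)\le a$ and $(\nu_n,\bar G_n)\ge1/\kappa$, we get

$$R_n\le\kappa|\Delta_n(p_n)||\Delta_n(\bar G_n)|,\qquad n\le m. \tag{21}$$

If $n_*<m$, then $\bar G_m=1$ and $R_m\le0$. So only $n\le n_*$ matters. By Lemma 6.3 iii) and (17),

$$\|\Delta_n(\bar G_n)\|_*\le C,\qquad\sum_{n<n_*}\|\Delta_n(p_n)\|_*\le C\sqrt\epsilon.$$

For $n=n_*$ we know only that $p_n$ is small in mean. Write

$$\Delta_n(p_n)=(\nu_n-\lambda_n,p_n)+\frac{\Delta_{n-1}(\tilde Q_np_n)}{(\nu_{n-1},\tilde Q_n1)}. \tag{22}$$

As $n$ is a move, $\|\tilde Q_np_n\|\le C(\mu_n,|p_n|)$. The second term of (22) therefore has seminorm at most $C\sqrt\epsilon$.

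For the first term, (8) gives $\lambda_n\le\kappa^2\mu_n$, so the variance of $p_n$ under $\lambda_n$ is at most $C\sqrt\epsilon$. Since $\|p_n\|\le C$,

$$\log(\lambda_n,e^{\tau(p_n-(\lambda_n,p_n))})\le\min\{C|\tau|,\;C\sqrt\epsilon\,\tau^2e^{C|\tau|}\}.$$

For any $\tau_0>0$, Lemma 6.3 ii) thus applies with $v^2=C/\tau_0+C\sqrt\epsilon\,e^{C\tau_0}$. This is arbitrarily small if we first take $\tau_0$ large and then $\epsilon$ small.

We can therefore fix $\epsilon=\epsilon(\kappa)$ so that there are numbers $a_n>\|\Delta_n(p_n)\|_*$ and $b_n>\|\Delta_n(\bar G_n)\|_*$ with $\kappa\sum_{n\le n_*}a_nb_n\le1$. By (21),

$$N\sum_{n=0}^mR_n\le\sum_{n\le n_*}\frac{\kappa a_nb_n}2\Big[\frac{N\Delta_n(p_n)^2}{a_n^2}+\frac{N\Delta_n(\bar G_n)^2}{b_n^2}\Big].$$

Convexity of the exponential, (13) and $EW\le1$ now give $E[W\exp(N\sum_nR_n)]\le2$. By (20), this is the first inequality in (19). ∎

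### C. Proof of Theorem 5.1

Fix $\epsilon$ as in Lemma 6.5. At a move $n$, call the cloud *typical* if $d_n(\nu_n)\le\epsilon$.

*Typical clouds:* Let $n\ge3$ be a move and let $A$ be a set of typical clouds. By (12) and Lemma 6.5,

$$P(\nu_n\in A)\le C_0\int_{\{\nu^z\in A\}}EL_z(\nu_{n-1})\,\eta_n^{\otimes N}(dz)\le C\,\bar P(\nu_n\in A). \tag{23}$$

*Return to typical clouds:* Let $n\ge\ell$ be a move. Restart at stage $n-\ell$ and apply Lemma 6.3 with all $g_j=1$, so that $W=1$. The functions $K(\cdot|x)/\eta_n$ are bounded by $\kappa$. Parts i) and iii) show that the quantity squared in (14) equals $X_x+O(\beta^\ell)$, uniformly in $x$, where

$$E[e^{cNX_x^2}|\mathcal F_{n-\ell}]\le2.$$

By Jensen's inequality the same bound holds with $X_x^2$ replaced by $\int X_x^2\,\eta_{n-1}(dx)$. Choose an even $\ell=\ell(\kappa)\ge4$ for which the $O(\beta^\ell)$ term is at most $\epsilon/2$. Markov's inequality gives

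$$P(d_n(\nu_n)>\epsilon\,|\mathcal F_{n-\ell})\le2e^{-cN\epsilon^2/4}. \tag{24}$$

Fix an integer $r=r(\kappa)\ge1$ with $rc\epsilon^2/4\ge\log\kappa$.

*Arbitrary clouds:* We claim that, at every move $n$ and for every measurable set $A$,

$$P(\nu_n\in A)\le C\,\bar P(\nu_n\in A). \tag{25}$$

For $n<(r+1)\ell$ this follows by iterating (12). Otherwise the stages $n_j=n-j\ell$, $1\le j\le r$, are moves with $n_j\ge\ell$. Apply (12) to the last $j\ell$ stages, and then (23) at stage $n_j$. This gives

$$P(\nu_n\in A,\ \nu_{n_j}\text{ typical})\le C\,C_0^{j\ell}\,\bar P(\nu_n\in A).$$

Let $U$ be the event that none of these $r$ clouds is typical. By (24), $P(U)\le2^r\kappa^{-N}$. By (8), $T_n(\nu,A)\le\kappa^N\bar P(\nu_n\in A)$ for every $\nu$. Since $U\in\mathcal F_{n-1}$, (12) yields

$$P(\nu_n\in A,\ U)\le C_0\,2^r\,\bar P(\nu_n\in A).$$

Adding these $r+1$ bounds proves (25).

*Several times:* In Setting B, (25) is the theorem for $k=1$. In Setting A the output also contains the resampled cloud, but its conditional law given the predicted cloud is the same for both filters. So the case $k=1$ holds there too.

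Finally, restart at the stage that completes $S_{t_j}$. The case $k=1$ shows that the conditional law of $S_{t_{j+1}}$, given the whole history, is at most $C$ times the reference transition law from $S_{t_j}$. Integrating out $S_{t_k},\dots,S_{t_1}$ in turn proves (6). ∎

Corollary 5.1 follows by taking $k=1$ and $F=\mathcal E^p$ or $F=1_{\{\mathcal E>\delta\}}$.

## VII. CONCLUSION

Under strong mixing, the constant matrix is a worst case in the family introduced in [1], up to a fixed factor. This holds simultaneously for all events concerning the unlabelled particles at one time, uniformly in that time and in the number of particles. Multinomial resampling plays the same role for the weighted particles among rules satisfying H0. Single-time upper bounds therefore need to be proved only for the conditionally i.i.d. algorithm.

The constant produced by the proof is large, and we have not tried to optimize it. The result does not cover systematic resampling, genealogies, or the regeneration test of [1]. Example 4.2 shows that the mixing assumptions cannot simply be dropped. Whether the lower bound on the likelihood in H2 can be removed is left open.
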